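# The angle between affine control constraints and global convergence of semi-smooth Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how small the control cost $\alpha$ may be if the undamped semi-smooth Newton method is to converge from every starting point. The method is applied to the projection formula of a linear-quadratic control problem with pointwise constraints $Cu\le\psi$, where $C$ has no zero or positively proportional rows. Let $S$ be the control-to-observation operator. Let $\theta$ be the smallest angle at which two faces of the constraint cone meet, truncated at $\pi/2$, with $\theta=0$ if $C$ is not surjective. For every compact $S$ acting componentwise and every $\alpha<|S|^2\cos\theta$, we construct data for which the method cycles. Conversely, it converges globally for every $S$ if $\alpha>|S|^2\sqrt{(1+\cos^2\theta)/2}$. In three cases $\alpha>|S|^2\cos\theta$ suffices, so the threshold is exact: non-surjective $C$; two constraints with $\theta\le\pi/4$; and any number of constraints whose normals have pairwise nonpositive inner products, with $\theta\le\pi/180$.

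**Keywords:** optimal control, affine control constraints, semi-smooth Newton methods, global convergence, cycling.

## 1. Introduction

For control problems with simple bounds, the primal-dual active set strategy is a semi-smooth Newton method, Hintermüller, Ito and Kunisch (2002). It converges from arbitrary initial data when the control cost $\alpha$ is large compared with the squared norm of the control-to-observation operator $S$, see Bergounioux, Ito and Kunisch (1999), Kunisch and Rösch (2002), Ito and Kunisch (2004). For smaller costs one resorts to damping, as in Hinze and Vierling (2009) and Wachsmuth (2025).

De Los Reyes and Kunisch (2009) carried this theory over to constraints $Cu\le\psi$. Their Theorem 4 gives global convergence under three hypotheses: $C$ is surjective, the cost is weighted in accordance with $C$, and $\alpha$ is sufficiently large. They leave the non-surjective case open, and their experiments show a dependence on the angle between the constraints. We study how far these hypotheses can be relaxed. The active sets are taken from the pointwise projection onto the admissible polyhedron. This gives their algorithm in their setting, and it remains meaningful for every $C$ and every weight.

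In finite dimensions, sufficient conditions of contraction type are known for related iterations on cones, see Barrios, Ferreira and Németh (2015) and Bello Cruz et al. (2017). Generalized simplicial cones are treated by Armijo, Bello Cruz and Haeser (2026). Cycles for sign constraints were found by Ben Gharbia and Gilbert (2012) and Curtis, Han and Robinson (2015). To our knowledge, the best constant has not previously been related to the geometry of the constraints.

Let $\sigma^*(C)$ be the best constant for which $\alpha>\sigma^*(C)|S|^2$ guarantees global convergence. After removing zero rows and merging positively proportional ones, we associate an angle $\theta$ with $C$ and prove
$$\cos\theta\le\sigma^*(C)\le\sqrt{(1+\cos^2\theta)/2}.$$
This determines $1-\sigma^*(C)^2$ within a factor of two, whatever the size of $C$. The lower bound comes from cycles of length two. They occur for every compact operator acting componentwise, such as the solution operator of the vector Poisson equation.

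For non-surjective $C$ the two bounds coincide. Our main result is that $\sigma^*(C)=\cos\theta$ also holds for two constraints with $\theta\le\pi/4$, and for any number of constraints with pairwise nonpositive inner products of the normals and $\theta\le\pi/180$. Some restriction on $\theta$ is necessary. We do not determine the exact constant in the remaining cases, which include the weighted surjective problem.

For many constraints, the proof tests the whole iteration history with a convolution operator in the iteration index. Such multipliers go back to Zames and Falb (1968), and were applied to first order methods by Lessard, Recht and Packard (2016). We also use ideas on maximal angles of cones, Iusem and Seeger (2005), and on order preserving projections, Isac and Németh (1986).

Section 2 introduces the problem and the angle. Section 3 describes the method and determines when it has cycles of length two. The general convergence theorem is proved in Section 4, and the sharp one is the subject of Section 5. Section 6 contains examples. The proof for two constraints is deferred to the Appendix.

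## 2. Optimal control problem

Let $\hat\Omega\subset\mathbb R^n$ be a bounded domain, $U=L^2(\hat\Omega,\mathbb R^m)$, $Y$ a Hilbert space and $0\ne S\in\mathcal L(U,Y)$. We consider
$$\min\ \tfrac12|Su-y_d|_Y^2+\tfrac\alpha2|u|_U^2\quad\text{subject to}\quad Cu\le\psi\ \text{ a.e.},\tag{1}$$
with $\alpha>0$, $y_d\in Y$, $C\in\mathbb R^{l\times m}$ and $\psi\in L^2(\hat\Omega,\mathbb R^l)$. A feasible control is assumed to exist. If $\Pi$ denotes the pointwise projection onto $\{v:Cv\le\psi(x)\}$, the unique solution is characterized by
$$u^*=\Pi z(u^*),\qquad z(u)=\alpha^{-1}S^*(y_d-Su).\tag{2}$$

REMARK 1. A cost $\frac\alpha2\int u^TWu$ with $W$ positive definite reduces to (1) on replacing $S$ and $C$ by $SW^{-1/2}$ and $CW^{-1/2}$. De Los Reyes and Kunisch take $W=C^TC+P$, where $P$ projects onto $\ker C$. For surjective $C$, the new constraint matrix then has orthonormal rows.

The following is assumed throughout. It can be achieved by deleting and merging constraints.

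ASSUMPTION 1. *The rows $C_i$ are nonzero, and none is a positive multiple of another.*

For $I\subset\{1,\dots,l\}$, let $C_I$ consist of the rows in $I$. Let $Q_I$ be the orthogonal projection onto $\mathcal R_I=\operatorname{range}C_I^T$, and let $P_I=1-Q_I$. We set $K=\{v:Cv\le0\}$.

DEFINITION 1. *Let $C$ be surjective. Nonzero vectors $h,h'$ form a complementary pair if, for some index set $R$,*
$$h,h'\in\mathcal R_R,\qquad C_Rh\le0,\qquad C_Rh'\le0,\qquad\langle C_Rh,C_Rh'\rangle=0.$$
*The angle $\theta=\theta(C)$ is the minimum of $\pi/2$ and the angles of all complementary pairs. If $C$ is not surjective, we put $\theta=0$.*

We write $c=\cos\theta$ and $s=\sin\theta$. For surjective $C$, compactness shows that $\theta>0$. The definition measures the angle between two faces of $K$ after their common directions have been factored out. Indeed, if $p\in K\cap\ker C_I$, $p'\in K\cap\ker C_J$ and $R=I\cup J$, then
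$$h=Q_Rp\in\ker C_I,\qquad h'=Q_Rp'\in\ker C_J,\qquad\langle h,h'\rangle\le c|h||h'|.\tag{3}$$

EXAMPLE 1. Orthogonal rows give $\theta=\pi/2$. Bilateral and simplex constraints give $\theta=0$, for every weight.

EXAMPLE 2. For two independent constraints, $\theta$ is the opening angle of the wedge $K$, truncated at $\pi/2$. The rows $(-1,0)$ and $(1,\gamma)$, $\gamma>0$, used in the experiments of De Los Reyes and Kunisch give $\theta=\arctan\gamma$.

## 3. Semi-smooth Newton method

An index set $I$ is *admissible* at $z$ if the projection of $z$ onto $\{v:C_Iv=\psi_I\}$ exists and equals $\Pi z$. The set of constraints active at $\Pi z$ is admissible, and so is the support of a multiplier of the projection problem. If the active rows are independent and their multipliers are positive, there is only one admissible set.

ALGORITHM 1.

1. Choose $u_0\in U$ and set $k=0$.
2. Put $z_k=z(u_k)$. Choose, measurably in $x$, a set $I_k(x)$ admissible at $z_k(x)$.
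3. Let $u_{k+1}$ minimize the cost in (1) subject to $C_iu(x)=\psi_i(x)$ for $i\in I_k(x)$.
4. Increase $k$ and return to step 2.

We use the pointwise projections $P_k=P_{I_k}$ and $Q_k=Q_{I_k}$, and write
$$p_k=\Pi z_k,\quad q_k=z_k-p_k,\quad g_k=p_k-u_k,\quad d_k=z_{k+1}-z_k.$$
Step 3 has a unique solution, characterized by
$$u_{k+1}=p_k+P_kd_k.\tag{4}$$
This is the Newton step for (2). For orthonormal rows and $I_k=\{i:C_iz_k>\psi_i\}$, it is Algorithm 1 of De Los Reyes and Kunisch (2009). For other rows it differs from the componentwise update tested in their Section 6.

DEFINITION 2. *$\sigma^*(C)$ is the infimum of all $\bar\sigma\ge0$ such that $\alpha>\bar\sigma|S|^2$ implies $u_k\to u^*$ in $U$, for all $Y,S,y_d,\psi,u_0$ and all choices in step 2.*

Put $\sigma=\alpha/|S|^2$ and $T=\alpha^{-1}S^*S$. Since $0\le T\le1/\sigma$ and $d_k=-T(u_{k+1}-u_k)$,
$$\sigma|d_k|_U^2\le-\langle d_k,u_{k+1}-u_k\rangle_U=-\langle d_k,g_k\rangle_U-|P_kd_k|_U^2.\tag{5}$$

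If $C$ is surjective, we may subtract $C^T(CC^T)^{-1}\psi$ from $u_k$, $z_k$ and $p_k$. We do so whenever a given iteration is analyzed. Then $\Pi$ projects onto $K$ and, for a fixed $b\in U$,
$$z_k=b-Tu_k,\qquad p_k=P_kz_k,\qquad u_{k+1}=P_kz_{k+1}.\tag{6}$$
In particular $|u_{k+1}|_U^2\le\langle b,u_{k+1}\rangle_U$, so all these sequences are bounded.

We first construct cycles in $\mathbb R^m$.

LEMMA 1. *Let $c>0$ and $\tau>1/c$. If $C$ is surjective, let $\tau$ be sufficiently close to $1/c$. Then there are a bound $\psi^0\in\mathbb R^l$ and distinct points $z^\pm\in\operatorname{range}C^T$, each with a unique admissible set $I^\pm$, such that*
$$z^++\tau u^+=z^-+\tau u^-,\tag{7}$$
*where $u^\pm$ is the projection of $z^\pm$ onto $\{v:C_iv=\psi^0_i,\ i\in I^\mp\}$.*

*Proof.* Bounds not specified below are chosen so large that they are inactive at $\Pi z^\pm$.

Suppose first that $C$ is not surjective, and take a minimal linear dependence among its rows. By Assumption 1, two of its coefficients have the same sign, say those of $C_1$ and $C_2$. Let $J$ contain the remaining indices of the dependence. The span of these rows contains a vector $v$ with $C_Jv=0$ and $C_1v>0>C_2v$. Set
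$$\psi^0_J=0,\quad\psi_1^0=C_1v,\quad\psi_2^0=-C_2v,\quad z^\pm=t\sum_{j\in J}C_j^T\mp\tau v.$$
For large $t$, the vector $z^--v$ is a positive combination of the independent rows in $I^-=J\cup\{1\}$. Likewise $z^++v$ is a positive combination of those in $I^+=J\cup\{2\}$. Hence $\Pi z^\pm=\mp v$ and $u^\pm=\pm v$, which gives (7).

Now let $C$ be surjective. Choose a complementary pair of unit vectors $h,h'$ with angle $\theta$ and index set $R$. Let $I,J\subset R$ be the zero sets of $C_Rh$ and $C_Rh'$, so that $I\cup J=R$. Among such pairs for this $R$, take one with $|I|+|J|$ maximal. Put
$$X=\mathcal R_R\cap\ker C_I,\qquad X'=\mathcal R_R\cap\ker C_J.$$
These spaces intersect trivially. Counting dimensions gives $X+X'=\mathcal R_R\cap\ker C_{I\cap J}$.

The point $(h,h')$ is interior to the pointed cone
$$\mathcal K=\{(w,w')\in X\times X':C_Rw\le0,\ C_Rw'\le0\}.$$
Minimality of the angle therefore gives $P_Ih'=ch$ and $P_Jh=ch'$. Thus $c$ is an eigenvalue of the symmetric operator $B(w,w')=(P_Iw',P_Jw)$ on $X\times X'$.

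This eigenvalue is simple. Every associated eigenvector satisfies $c|w|^2=\langle w,w'\rangle=c|w'|^2$, and so is a pair with angle $\theta$. An eigenspace of dimension two or more would contain a nonzero boundary point of $\mathcal K$, contradicting the maximality of $|I|+|J|$.

Choose combinations $q,q'$ of the rows in $I,J$, respectively, with positive coefficients. By adding nonnegative combinations of the rows in $I\cap J$, we arrange that $q-q'\in X+X'$. We look for $z^+=p+q$ and $z^-=p'+q'$ with $(p,p')\in X\times X'$. With $u^+=P_Jz^+$ and $u^-=P_Iz^-$, equation (7) becomes
$$(1-\tau B)(p,p')=(f,f'),$$
where $(f,f')\in X\times X'$ is determined by $f-f'=q'-q+\tau(P_Iq'-P_Jq)$. Testing the last identity with $h-h'$ gives
$$(1-c)\big(\langle f,h\rangle+\langle f',h'\rangle\big)=\big(1+\tau(1-c)\big)\big(\langle q',h\rangle+\langle q,h'\rangle\big)<0.$$
Hence $(\tau c-1)(p,p')$ tends to a positive multiple of $(h,h')$ as $\tau\downarrow1/c$. For $\tau$ near $1/c$, the point $(p,p')$ is thus interior to $\mathcal K$. With $\psi_R^0=0$ we obtain $\Pi z^+=p$ and $\Pi z^-=p'$. The unique admissible sets are $I$ and $J$, which are distinct. ■

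THEOREM 1.

*(i) If $\alpha>|S|^2\cos\theta$, Algorithm 1 has no cycle of length two.*

*(ii) Let $Su=(S_0u^1,\dots,S_0u^m)$, where $u^j$ are the components of $u$ and $S_0\neq0$ is compact. For every $0<\alpha<|S|^2\cos\theta$ there are $\psi$, $y_d$ and $u_0$ for which Algorithm 1 has a cycle of length two. Along this cycle the choice in step 2 is unique almost everywhere.*

*Proof.* (i) Suppose $u_2=u_0\ne u_1$. Put $d=d_0$ and $\delta p=p_1-p_0$. By (4), $u_1-u_0=(P_0+P_1)d-\delta p$, so $d\ne0$. Pointwise, the number $N=\langle d,\delta p\rangle$ satisfies $|\delta p|^2\le N\le|d|^2$. We claim that
$$(1-c)N\le|P_0d|^2+|P_1d|^2.$$
This is trivial if $c=1$. Otherwise apply (3) to $p_0,p_1$ and write $\delta p=h'-h+w$ with $w\in\ker C_R$. Then
$$N=\langle P_1d,h'+w\rangle-\langle P_0d,h\rangle,\qquad(1-c)\big(|h|^2+|h'+w|^2\big)\le|\delta p|^2\le N.$$
The Cauchy–Schwarz inequality proves the claim. Now (5) yields $\sigma|d|_U^2\le c|d|_U^2$, a contradiction.

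(ii) Choose $\tau$ as in Lemma 1 and $\omega\subset\hat\Omega$ with $|S_0\chi_\omega|^2=\alpha\tau$. For non-surjective $C$, take $\omega=\hat\Omega$. For surjective $C$, such a set exists because $t\mapsto|S_0\chi_{\{x_1<t\}}|$ is continuous, by compactness. Let $\varphi\ne0$ satisfy $\chi_\omega S_0^*S_0\chi_\omega\varphi=\alpha\tau\varphi$.

Translate the configuration of Lemma 1 so that $z^++z^-=0$. Then $u^\pm=\bar u\pm v$ and $z^\pm=\mp\tau v$, with $0\ne v\in\operatorname{range}C^T$. On $\omega$ put
$$u_\pm=|\varphi|\bar u\pm\varphi v,$$
with $\psi=|\varphi|\psi^0$ where $\varphi\ne0$, and all $\psi_i=1$ where $\varphi=0$. Outside $\omega$ put
$$u_\pm=w:=-t\big(1+|S_0^*S_0\varphi|\big)\sum_iC_i^T,\qquad\psi=Cw.$$
For $y_d=\frac12S(u_++u_-)$ we have $z(u_\pm)=\mp\alpha^{-1}(S_0^*S_0\varphi)v$.

Where $\varphi\ne0$, this is the configuration of the lemma scaled by $|\varphi|$, with its two points exchanged if $\varphi<0$. On the rest of $\omega$, we have $z(u_\pm)=u_\pm=0$ and no constraint is active. Outside $\omega$, the vector $z(u_\pm)-w$ is a positive combination of all rows if $t$ is large. In each case (4) holds with $(u_k,u_{k+1})=(u_\pm,u_\mp)$. ■

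In particular, cycles of length two are excluded for all data exactly when $\theta=\pi/2$. For surjective $C$, the weight of De Los Reyes and Kunisch achieves this.

## 4. Global convergence

The angle limits how much of the new residual can be normal to the new active constraints.

LEMMA 2. *Almost everywhere,*
$$|g_{k+1}|\le|d_k|,\qquad|Q_{k+1}g_{k+1}|^2\le c^2|Q_kd_k|^2+|P_kd_k|^2.$$
*Moreover, $d_k\to0$ in $U$ implies $u_k\to u^*$ in $U$.*

*Proof.* Put $g=g_{k+1}$ and $\delta p=p_{k+1}-p_k=g+P_kd_k$. Let $a_1$ be the length of the projection of $g$ onto $\mathbb R_+\delta p$, and let $a_2$ be the distance from $g$ to this set. Then $|g|^2=a_1^2+a_2^2$ and $a_2\le|P_kd_k|$. The projection inequality
$$0\le\langle\delta p,d_k-\delta p\rangle=\langle\delta p,Q_kd_k-g\rangle$$
gives $a_1\le|Q_kd_k|$. This proves the first estimate, and also the second if $c=1$ or $a_1=0$.

Otherwise apply (3) to $p_k,p_{k+1}$. By (6), $g=(Q_k-Q_{k+1})z_{k+1}\in\mathcal R_R$ and $\langle g,p_k\rangle=-\langle q_{k+1},p_k\rangle\ge0$. Hence
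$$a_1|\delta p|\le\langle g,p_{k+1}\rangle=\langle g,h'\rangle\le|P_{k+1}g||h'|.$$
Since $|\delta p|\ge|h'-h|\ge s|h'|$, we get $|P_{k+1}g|\ge sa_1$. Thus $|Q_{k+1}g|^2\le c^2a_1^2+a_2^2$.

Finally, $w=p_k-u^*$ satisfies
$$|w|_U^2\le\langle z_k-z(u^*),w\rangle_U=\langle T(g_k-w),w\rangle_U\le\frac{|g_k|_U^2}{4\sigma}.$$
So $|u_k-u^*|_U$ is bounded by a constant multiple of $|g_k|_U\le|d_{k-1}|_U$. ■

THEOREM 2. *Let $\sigma_0=\sqrt{(1+c^2)/2}$. If $\alpha>\sigma_0|S|^2$, Algorithm 1 converges R-linearly from every $u_0$. Consequently*
$$\cos\theta\le\sigma^*(C)\le\sqrt{(1+\cos^2\theta)/2},$$
*and $\sigma^*(C)=1$ if and only if $C$ is not surjective.*

*Proof.* All norms are those of $U$. Put $N_k=(2\sigma_0-1)|Q_kd_k|^2+|P_kd_k|^2$, so that $(2\sigma_0-1)|d_k|^2\le N_k\le|d_k|^2$. For $k\ge1$, (5), Young's inequality and Lemma 2 give
$$\begin{aligned}2(\sigma-\sigma_0)|d_k|^2+N_k&\le|Q_kg_k|^2+\frac{|P_kg_k|^2}{1+2\sigma_0}=\frac{2\sigma_0|Q_kg_k|^2+|g_k|^2}{1+2\sigma_0}\\&\le\frac{1+2\sigma_0c^2}{1+2\sigma_0}|Q_{k-1}d_{k-1}|^2+|P_{k-1}d_{k-1}|^2\le N_{k-1}.\end{aligned}$$
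The last step uses $1+2\sigma_0c^2\le1+2c^2=4\sigma_0^2-1$. Thus $N_k$ decays geometrically, and so does the error, by the proof of Lemma 2. The lower bound is Theorem 1(ii). ■

Thus neither surjectivity nor weighting is needed for global convergence at large $\alpha$. If $C$ is not surjective, no weight lowers the constant in the condition $\alpha>|SW^{-1/2}|^2$.

## 5. Acute case

We call a surjective matrix $C$ *acute* if $C_iC_j^T\le0$ for $i\ne j$. This means that $K$ has no obtuse dihedral angle.

THEOREM 3. *Let $C$ be surjective, and suppose that either*

*(a) $C$ is acute and $\theta\le\pi/180$, or*

*(b) $l=2$ and $\theta\le\pi/4$.*

*If $\alpha>|S|^2\cos\theta$, then Algorithm 1 converges to $u^*$ in $U$ from every $u_0$. Hence $\sigma^*(C)=\cos\theta$.*

Case (b) is proved in the Appendix. For case (a), we introduce the dual cone $K^*=\{-C^T\mu:\mu\ge0\}$ and the form
$$D(x,y)=c|x|^2+2\langle x,y\rangle+c|y|^2.$$

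LEMMA 3. *Let $C$ be acute with $c>0$, and let $\Pi$ project onto $K$.*

*(i) For $x,y\in K^*$ we have $|x+cy-\Pi x|^2\le cD(x,y)$. In particular $D(x,y)\ge0$.*

*(ii) Let $z=p+q$ with $p=\Pi z$, and let $I$ be any index set. Then $g=p-P_Iz\in K^*$, and $a=\Pi(Q_Ip)$ satisfies*
$$a\in K,\qquad p-a\in K,\qquad|a-\Pi g|\le|P_Iq|.$$

*Proof.* (i) Let $x,y\in K^*$ be unit vectors with the smallest inner product $-c'$, and suppose $c'>0$. Surjectivity gives $c'<1$. The first order conditions show that $h=y+c'x$ and $h'=x+c'y$ belong to $K$. Also $h\perp x$ and $h'\perp y$. Hence $h,h'$ form a complementary pair, with $R$ the set of rows occurring in $x$ or $y$. Their angle has cosine $c'$, so $c'\le c$. Therefore $\langle x,y\rangle\ge-c|x||y|$ on $K^*\times K^*$.

For arbitrary $x,y\in K^*$, put $w=\Pi x-x\in K^*$. Then $|w|^2=-\langle x,w\rangle$, so $|w|\le c|x|$. Moreover $-\langle w,y\rangle\le\langle x,y\rangle$. Expanding $|cy-w|^2$ proves (i).

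(ii) The matrix $C_IC_I^T$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. For any $p\in K$ it follows that $Q_Ip=-C_I^T\mu$ with $\mu\ge0$, and acuteness gives $P_Ip\in K$. By symmetry of $P_I$, also $P_IK^*\subset K^*$. Since $-q\in K^*$, we obtain $g=Q_Ip-P_Iq\in K^*$. Nonexpansiveness of $\Pi$ gives the estimate for $a-\Pi g$.

Write $a=Q_Ip-C^T\lambda$ with $\lambda\ge0$ and $\lambda_iC_ia=0$. If $\lambda_i>0$, then $C_i(p-a)=C_ip\le0$. If $\lambda_i=0$, then $C_i(p-a)=C_iP_Ip+C_iC^T\lambda\le0$. ■

*Proof of Theorem 3(a).* We show that $\sum_k|d_k|_U^2<\infty$, which suffices by Lemma 2. For $k\ge1$, apply Lemma 3(ii) pointwise to $z_k$ and $I_{k-1}$. Since $P_{k-1}q_{k-1}=0$, we obtain
$$g_k\in K^*,\qquad a_k\in K,\qquad p_k-a_k\in K,\qquad|a_k-\Pi g_k|\le|q_k-q_{k-1}|.\tag{8}$$

Fix $N$, and extend the terms $k=1,\dots,N$ of $u,z,p,q,g,a$ periodically. On periodic sequences we use the inner product $[x,y]=\sum_{k=1}^N\langle x_k,y_k\rangle_U$, its norm $\|\cdot\|$, the shift $(Ex)_k=x_{k+1}$ and the difference $\delta=E-1$. Under the discrete Fourier transform, $E$ becomes multiplication by $\zeta=e^{i\xi}$.

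Relations between consecutive iterates may fail where the period closes. The iterates are bounded, so this produces errors $O(1)$, meaning bounded independently of $N$.

*Step 1: the multiplier.* Put $\varepsilon=1/10$, $\rho=1-\varepsilon$ and $\beta=\rho/(1+\rho)=9/19$. Define
$$H=\frac{1-E}{1-\rho E}=1-\varepsilon\sum_{j\ge1}\rho^{j-1}E^j,\qquad M=\beta\,\delta^*\delta+\varepsilon H.$$
Direct computation of the symbols gives
$$\begin{aligned}\operatorname{Re}M&=\beta|1-\zeta|^2+\tfrac12\varepsilon(1+\rho)|H|^2,\\M-(1-\zeta)&=\beta(\zeta-\bar\zeta)H,\\M-(1-\bar\zeta)&=(1+\bar\zeta)\big(\rho\beta(1-\zeta)+\varepsilon\big)H.\end{aligned}\tag{9}$$
Both $M$ and $M^*$ annihilate constant sequences, and $T-\sigma T^2$ is positive semi-definite. Hence (6) gives $[Mz,\sigma z+u]=-[Mu,(T-\sigma T^2)u]\le0$. It follows that
$$(\sigma-c)\beta\|\delta z\|^2\le-[Mz,cz+u].\tag{10}$$

By (4), $p_{k+1}-p_k-g_{k+1}=P_kd_k$ is orthogonal to $q_{k+1}-q_k+g_{k+1}=Q_kd_k$. Thus
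$$[\delta p,\delta q]+[(1-E^{-1})(p-q),g]-\|g\|^2=O(1).$$
We subtract this expression from $[Mz,cz+u]$ and use $z=p+q$, $u=p-g$. The result is $[Mz,cz+u]=\mathcal J_1+\mathcal J_2+\mathcal J_3+O(1)$, where
$$\begin{aligned}\mathcal J_1&=(1+c)[Mp,p]-[(M+1-E^{-1})p,g]+\|g\|^2,\\\mathcal J_2&=c[Mq,q]-[(M-1+E^{-1})q,g],\\\mathcal J_3&=c[Mp,q]+(1+c)[Mq,p]-[\delta p,\delta q].\end{aligned}$$
It remains to bound their sum from below.

*Step 2: the residuals.* Put $w=(1+E)g$ and $\mathcal D=2c\|g\|^2+2[g,Eg]$. Then $\mathcal D=\sum_k\int D(g_k,g_{k+1})\ge0$. We claim that
$$\|Hw\|^2\le1.15\,\mathcal D.\tag{11}$$
Choose $\lambda\in(0,1)$ with $(1-\lambda)^2=4\lambda\varepsilon^2$, and let $F=(1-\lambda)(1-\lambda E^2)^{-1}$. Its symbol satisfies $|F|^2=\varepsilon^2/(\varepsilon^2+\sin^2\xi)$. Since $F$ has nonnegative coefficients, $x=Fg$ and $y=\frac12(E+E^{-1})x$ take values in $K^*$. Hence $\sum_k\int D(x_k,y_k)\ge0$.

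Subtracting this sum from $\mathcal D$ leaves a quadratic form in $g$ with symbol
$$2(c+\cos\xi)-|F|^2(c+2\cos\xi+c\cos^2\xi)=\frac{A_-A_+(A_++\eta)}{\varepsilon^2(A_-+A_+)+A_-A_+}.$$
Here $A_\pm=|1\pm\zeta|^2$, and $\eta=c\varepsilon^2-2(1-c)\ge0.969\,\varepsilon^2$ because $\theta\le\pi/180$. The symbol of $\|Hw\|^2$ is $A_-A_+/(\varepsilon^2+\rho A_-)$. Comparing coefficients gives
$$\varepsilon^2(A_-+A_+)+A_-A_+\le1.15\,(A_++\eta)(\varepsilon^2+\rho A_-),$$
which proves (11).

*Step 3: the terms $\mathcal J_1$ and $\mathcal J_3$.* For $\zeta\ne1$, (9) yields
$$\frac{|M+1-\bar\zeta|^2}{4\operatorname{Re}M}=1-\cos\xi+\frac{|M-1+\zeta|^2}{4\operatorname{Re}M}\le1-\cos\xi+\frac\beta4A_+|H|^2.$$
We minimize $\mathcal J_1$ over each Fourier coefficient of $p$. The coefficient at $\zeta=1$ does not occur. With (11) this gives
$$\mathcal J_1\ge\frac1{1+c}\Big(\frac{\mathcal D}2-\frac\beta4\|Hw\|^2\Big)\ge0.181\,\mathcal D.\tag{12}$$

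The numbers $\gamma_j=-[E^jq,p]$ are nonnegative, and $\gamma_0=0$. Therefore $[\delta p,\delta q]$, $[Hp,q]$ and $\Gamma:=[Hq,p]$ are nonnegative. Since $(1+2c)\beta>1$,
$$\mathcal J_3\ge(1+c)\varepsilon\Gamma.\tag{13}$$

*Step 4: the term $\mathcal J_2$.* By (9),
$$\mathcal J_2=c\beta\|\delta q\|^2+\tfrac12c\varepsilon(1+\rho)\|Hq\|^2+\rho\beta[H\delta q,w]-\varepsilon[Hq,w].$$
Write $(1+c)w=(1+E)a+r$. Then $r_k$ is the sum of the four terms
$$g_k+cg_{k+1}-\Pi g_k,\quad g_{k+1}+cg_k-\Pi g_{k+1},\quad\Pi g_k-a_k,\quad\Pi g_{k+1}-a_{k+1}.$$
Lemma 3(i) and (8) give $\|r\|^2\le8\mathcal D+8\|\delta q\|^2+O(1)$.

By (8) we also have $0\le-[E^jq,a]\le\gamma_j$. Hence $[Hq,a]\le\Gamma$ and $[Hq,Ea]\le\rho\Gamma$. As $\rho\le c$,
$$[Hq,w]\le\Gamma+\frac{\|Hq\|\,\|r\|}{1+c}.$$
We use $\|H^*w\|=\|Hw\|$ and minimize over $\|Hq\|$ to find
$$\begin{aligned}\mathcal J_2+\varepsilon\Gamma&\ge c\beta\|\delta q\|^2-\rho\beta\|\delta q\|\,\|Hw\|-\frac{\varepsilon\|r\|^2}{2c(1+\rho)(1+c)^2}\\&\ge0.473\|\delta q\|^2-0.458\|\delta q\|\sqrt{\mathcal D}-0.053\big(\mathcal D+\|\delta q\|^2\big)-O(1).\end{aligned}$$
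Together with (12) and (13), this gives
$$\mathcal J_1+\mathcal J_2+\mathcal J_3\ge0.128\,\mathcal D-0.458\|\delta q\|\sqrt{\mathcal D}+0.42\|\delta q\|^2-O(1).$$
The quadratic form is nonnegative because $0.458^2<4\cdot0.128\cdot0.42$. By (10), $\sum_{k<N}|d_k|_U^2$ is bounded independently of $N$. ■

## 6. Examples

### 6.1. Stokes flow in a channel

Consider the Stokes equations with viscosity $\nu$ on $\hat\Omega=(0,1)^2$, periodic in $x_1$ and with no-slip walls at $x_2=0,1$. Let $S$ map the force to the velocity in $L^2$. Poincaré's inequality gives $|S|=(\nu\pi^2)^{-1}$, with eigenfunction $(\sin\pi x_2,0)$.

Let $K$ be the wedge with edge directions $u^\pm=(\pm\sin\frac\theta2,\cos\frac\theta2)$, and put
$$\tau=\frac{|S|^2}\alpha,\qquad z^\pm=\Big(\mp\tau\sin\tfrac\theta2,\ \frac{1+\tau\sin^2\frac\theta2}{\cos\frac\theta2}\Big).$$
Then (7) holds, and $u^\pm$ is the projection of $z^\pm$ onto $\mathbb Ru^\pm$. If $\tau\cos\theta>1$, the point $z^\pm$ lies outside $K$ and projects onto the relative interior of the opposite edge. The construction in Theorem 1(ii) therefore applies with $\omega=\hat\Omega$ and $\varphi=\sin\pi x_2$.

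For $\theta\le\pi/4$, the method thus converges for all data if $\alpha>\cos\theta/(\nu^2\pi^4)$. For every $\alpha$ below this value it cycles for some data.

### 6.2. Ordered controls

Let $m\ge3$ and $C_iv=v_i-v_{i+1}$ for $i<m$. This matrix is acute, and the extreme eigenvalues of $CC^T$ are $2\pm2\cos(\pi/m)$.

Wielandt's inequality (Horn and Johnson, 2013, Section 7.4) states that for a positive definite matrix $A$ with spectrum in $[\lambda_-,\lambda_+]$ and orthogonal vectors $x,y$,
$$|x^TAy|\le\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\sqrt{x^TAx}\,\sqrt{y^TAy}.$$
With $A=(C_RC_R^T)^{-1}$, $x=C_Rh$ and $y=C_Rh'$, it gives $\theta\ge\pi/m$. Equality holds when $R$ contains all rows and $-x,-y$ are the odd- and even-indexed parts of $(\sin(i\pi/m))_i$. Hence $\sigma^*(C)\ge\cos(\pi/m)$, with equality for $m\ge180$.

### 6.3. Nearly orthogonal constraints

The formula $\sigma^*(C)=\cos\theta$ cannot hold up to $\theta=\pi/2$. Following Curtis, Han and Robinson (2015), minimize $\frac12v^TAv+f^Tv$ over $v\le0$, where
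$$A=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad f=\begin{pmatrix}2\\1\\-3\end{pmatrix}.$$
The primal-dual active set strategy runs periodically through the active sets $\{2\}$, $\{1,2,3\}$, $\{3\}$.

For any $C$, let $v(u)\in\mathbb R^3$ collect the inner products of $C_1u/|C_1|$ with three disjointly supported, $L^2$-normalized indicator functions. Fix $0<\alpha<\lambda_{\min}(A)$ and take
$$Su=(A-\alpha)^{1/2}v(u),\qquad y_d=-(A-\alpha)^{-1/2}f,\qquad\psi_1=0,$$
with all other bounds large. Algorithm 1 then reproduces the cycle. Hence $\sigma^*(C)$ has a positive lower bound independent of $C$.

## 7. Appendix

*Proof of Theorem 3(b).* For index sets $I_-,I$ with $I$ admissible at $z$, put $g=(P_I-P_{I_-})z$ and
$$V(I_-,I,z)=\begin{cases}-\frac16|g|^2&\text{if }I\subset I_-,\\ \frac43|g|^2&\text{if }I_-\subset I,\\ \operatorname{dist}(z,K)^2&\text{otherwise.}\end{cases}$$
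We show that whenever $I'$ is admissible at $z'=z+d$,
$$L:=c|d|^2+|P_Id|^2+\tfrac32\langle d,g\rangle+\tfrac12\langle z,g\rangle+V(I_-,I,z)\ \ge\ V':=V(I,I',z').\tag{14}$$

This suffices. By (6) and the symmetry of $T$,
$$\langle z_k+d_k,g_k\rangle_U=\langle u_{k+1},z_k\rangle_U-\langle z_{k+1},u_k\rangle_U=\langle b,u_{k+1}-u_k\rangle_U.$$
With $V_k=\int V(I_{k-1},I_k,z_k)$, (5) and (14) therefore give, for $k\ge1$,
$$(\sigma-c)|d_k|_U^2\le V_k-V_{k+1}+\tfrac12\langle b,u_{k+1}-u_k\rangle_U.$$
The partial sums of the right side are bounded, so Lemma 2 applies.

Components in $\ker C$ only increase $L$, so we may assume $m=2$. We have $c\ge1/\sqrt2$, and hence $\frac9{16c}\le\frac56$ and $\frac9{16(1+c)}\le\frac13$. Put $\lambda=\frac3{4(1+c)}\in(0,1)$.

*Step 1: $I=\{1,2\}$ or $I=\emptyset$.* In the first case $V'\le0$, and
$$L=c|d|^2+\tfrac32\langle d,g\rangle+\tfrac56|g|^2\ge0.$$
In the second case $z$ and $z-g=P_{I_-}z$ lie in $K$, so $z-\lambda g\in K$. Thus
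$$L=(1+c)|d|^2+\tfrac32\langle d,g\rangle+\tfrac13|g|^2\ge(1+c)|d+\lambda g|^2\ge\tfrac43\operatorname{dist}(z',K)^2=V'.$$

From now on $I$ is a singleton and $\bar I$ is its complement. Choose coordinates in which the corresponding edges have directions $(1,0)$ and $(c,s)$. Write $z=(r,-q)$ with $r,q\ge0$, and $z'=(x,y)$. There are four possibilities:

- $I'=I$, with $y\le0$ and $V'=0$;
- $I'=\emptyset$, with $y\ge0$ and $V'=-\frac16y^2$;
- $I'=\{1,2\}$, with $x\le0$ and $V'=\frac43x^2$;
- $I'=\bar I$, with $z'=r'(c,s)-q'(s,-c)$, $r',q'\ge0$, and $V'=q'^2$.

*Step 2: $I_-\ne\bar I$.* Here $g$ equals $0$, $(0,q)$ or $(r,0)$. Completing the square gives
$$L\ge(1+c)(x-x_0)^2+c(y-y_0)^2,$$
where $(x_0,y_0)$ equals $(r,-q)$, $(r,-q-\frac{3q}{4c})$ or $((1-\lambda)r,-q)$, respectively. In each case $x_0\ge0\ge y_0$. This settles the first three possibilities. In the fourth, $q'\le s(x_0-x)-c(y_0-y)$. Since $\frac{s^2}{1+c}+c=1$, the Cauchy–Schwarz inequality gives $q'^2\le L$.

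*Step 3: $I_-=\bar I$.* Now $g=s(rs+qc,\,qs-rc)$. With $\mu=2c+\frac32s^2$ and $\kappa=1+c+s^2$,
$$L=(1+c)(x-r)^2+\tfrac32s(rs+qc)x+cy^2+\big(\mu q-\tfrac32scr\big)y-s^2r^2-2scrq+\kappa q^2.$$
We shall use
$$\kappa-\frac{\mu^2}{4c}=1-\frac{s^2}2-\frac{9s^4}{16c}\ge0.55.\tag{15}$$

If $I'=\bar I$, substitute $x=r'c-q's$ and $y=r's+q'c$. With $\Delta=r'-r$,
$$\begin{aligned}L-V'&=c(1+c)\Delta^2-2cs\Delta(q'-q)+c(1-c)q'^2+\kappa q^2+2c^2qq'+\tfrac12srq'+\tfrac32sr'q\\&\ge c\big(\sqrt{1+c}\,\Delta-\sqrt{1-c}\,(q'-q)\big)^2\ge0.\end{aligned}$$

If $I'=\{1,2\}$, the terms containing $rx$ have a nonnegative sum, because $x\le0$. We drop them and minimize over $x,y\in\mathbb R$. By (15),
$$\begin{aligned}L-V'&\ge c\big(1+c-\tfrac9{16}s^2\big)r^2+\big(\tfrac98s^3-\tfrac12sc\big)rq+\Big(0.55-\frac{9s^2c^2}{16(c-\frac13)}\Big)q^2\\&\ge r^2-\tfrac14rq+0.17q^2\ge0.\end{aligned}$$

Finally let $I'\subset I$, and put $\gamma=\frac12+\frac98(1-c)\le0.83$. We minimize over $x$ and use $\frac9{16}c^2(1-c)\le\frac1{12}$. With $y_+=\max(y,0)$, this gives
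$$L\ge cy^2+\mu qy+\big(\kappa-\tfrac1{12}\big)q^2+\tfrac{9c-1}{16}(sr)^2-c\,sr\big(\tfrac32y_++\gamma q\big).$$
Minimizing over $sr$ yields
$$L\ge cy^2+\mu qy+\big(\kappa-\tfrac1{12}\big)q^2-\frac{4c^2}{9c-1}\big(\tfrac32y_++\gamma q\big)^2,\qquad\frac{4c^2}{9c-1}\le\frac12.$$
For $y\le0$, (15) gives $L\ge(0.55-\frac1{12}-\frac12\gamma^2)q^2\ge0$. For $y\ge0$, the coefficients of $qy$ and $q^2$ are positive, and that of $y^2$ is $-c/(9c-1)\ge-\frac16$. In both cases $L\ge V'$, which proves (14). ■
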